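# Starting Small without Convexity – The Exact Cost of Statistical Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshmand, Lucchi and Hofmann (2016) proposed growing the training sample during optimization, so as to reach the statistical accuracy of $n$ examples in $2n$ steps. They suggested that the idea extends to non-convex problems. We determine how far it does. If the expected risk is strongly convex but the individual losses are only smooth, with condition number $\kappa$, the optimal cost is $\Theta(n+\kappa\sqrt n)$ gradient evaluations. A budget of $O(n)$ therefore suffices exactly when $n\gtrsim\kappa^2$. The lower bound holds for all randomized algorithms, with unlimited fresh data and arbitrary revisiting, even when the expected risk is an isotropic quadratic. A sample-doubling schedule attains it. If the expected risk only satisfies the Polyak–Łojasiewicz inequality, the cost is $\Theta(\kappa n)$ for all $n\ge\kappa$.

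## 1 Introduction

An empirical risk is only worth minimizing up to its statistical accuracy. Adaptive sample size methods use this fact throughout a run: they obtain coarse solutions from few examples and add data as the solution improves. For dynaSAGA, Daneshmand et al. (2016, Lemma 5) bound the empirical suboptimality after $2n$ steps by

$$
\mathcal H(n)+\frac{\xi}{2}\Big(\frac{\kappa}{n}\Big)^2 . \tag{1}
$$

Here $\mathcal H(n)$ is the statistical accuracy and $\xi$ is $4\kappa$ times the initial excess risk. Their argument combines uniform convergence with an assumed contraction of the underlying optimizer. Uniform convergence does not require convexity, and their paper ends with the conjecture that the approach applies to non-convex optimization.

We study the quantitative question behind this conjecture. Suppose uniform convergence guarantees that $n$ examples are enough. How many gradient evaluations are enough?

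### 1.1 Risks and Queries

Examples $x$ are drawn i.i.d. from an unknown distribution. Each loss $f_x:\mathbb R^d\to\mathbb R$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. The expected risk $R=\mathbf E f_x$ is finite and has a minimizer $w^*$. We write $\Delta(w)=R(w)-R(w^*)$, and $R_S$ for the average loss on a sample $S$.

An algorithm has access to an unlimited sequence of examples $x_1,x_2,\dots$. A *query* $(j,w)$ returns $f_{x_j}(w)$ and $\nabla f_{x_j}(w)$. Queries may be adaptive and randomized, and all other computation is free.

### 1.2 Generalization Bounds

By the central limit theorem, $\mathbf E\sup_w|R_S-R|$ cannot decay faster than $|S|^{-1/2}$ unless the losses are deterministic. To cover fast rates we use a localized bound, in the spirit of Bartlett et al. (2005). Let $Z_S(w)=(R_S-R)(w)-(R_S-R)(w^*)$. We assume that, for every $m\ge1$ and a random $m$-sample $S$,

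$$
\mathbf E\sup_{w}\Big[\,|Z_S(w)|-\tfrac14\Delta(w)\Big]\le \mathcal H(m). \tag{2}
$$

An ordinary uniform convergence bound implies (2), at the price of a factor 2. Unless stated otherwise, we take the fast rate $\mathcal H(m)=D/m$ and assume $\Delta(0)\le D$.

### 1.3 Statistical Efficiency

If $|S|=n$, then (2) gives, for any estimator $\hat w$,

$$
\tfrac34\,\mathbf E\Delta(\hat w)\le \mathcal H(n)+\mathbf E\big[R_S(\hat w)-\inf R_S\big]. \tag{3}
$$

We say that an algorithm *reaches statistical accuracy* if $\mathbf E\Delta(\hat w)\le20\,\mathcal H(n)$. By (3), every algorithm with expected empirical suboptimality at most $14\,\mathcal H(n)$ does so. Our lower bounds thus apply to the empirical risk as well.

The *cost* of a problem class is the least worst-case expected number of queries needed to reach statistical accuracy on it, in all dimensions. Rescaling arguments and values shows that it depends only on $n$ and $\kappa=L/\mu$, with $\mu$ as in Table 1.

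### 1.4 Contributions

**Theorem 1.** *For $n\ge4000$ and $\kappa\ge1$, the bounds in Table 1 hold up to absolute constants.*

**Table 1.** Cost of reaching the statistical accuracy of $n$ examples.

| Class | Losses | Expected risk | Lower bound | Upper bound |
|---|---|---|---|---|
| (C) | convex | $\mu$-strongly convex | $n$ | $n+\kappa\log n$ |
| (SC) | arbitrary | $\mu$-strongly convex | $n+\kappa\sqrt n$ | $n+\kappa\sqrt n$ |
| (PL) | arbitrary | $\lVert\nabla R\rVert^2\ge2\mu\Delta$ | $\kappa n$ | $\kappa n+\kappa^{3/2}\sqrt n$ |

The second row is our main result. Equivalently, once the budget $T$ exceeds a constant multiple of $\kappa$, the minimax excess risk on (SC) is

$$
\Theta\Big(\frac DT+D\Big(\frac\kappa T\Big)^2\Big).
$$

This has the form of (1), with $D$ in place of $\xi$. For convex losses, the second term can be removed as soon as $T\gtrsim\kappa\log(2\kappa)$. For non-convex losses, no algorithm can improve it, even from a starting point whose excess risk is within a constant factor of the target.

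## 2 Related Work

Adaptive sample sizes were developed further by Mokhtari and Ribeiro (2017). Mokhtari et al. (2019) treat non-convex risks using uniform convergence of gradients and Hessians. We assume convergence of function values only, so our empirical risks may have many poor local minima.

A second line of work competes with the empirical risk minimizer on a stream. Frostig et al. (2015) do so under self-concordance or a bound on the variation of the Hessian. Li et al. (2022) and Jiang and Pananjady (2026) allow non-convex losses. Their sharp rates use regularity of the Hessian and, in the worst case, at least of order $\kappa^2$ examples. Jiang and Pananjady also show that every estimator may need that many. In our hard instances far fewer examples already suffice, so the obstruction is computational. Our upper bounds make no assumption on Hessians.

When the *empirical* risk is strongly convex, non-convex components can be handled in $\tilde O(n+n^{3/4}\sqrt\kappa)$ queries (Allen-Zhu, 2018). Theorem 1 rules this out for $n\ll\kappa^2$ when only the expected risk is strongly convex. The expression $n+\kappa\sqrt n$ also governs worst-case finite sums that themselves satisfy the Polyak–Łojasiewicz (PL) inequality (Li et al., 2021; Bai et al., 2024; Peng et al., 2026). That hypothesis need not hold for our empirical risks, and those lower bounds do not concern i.i.d. losses with a convex mean. Jin et al. (2018) prove hardness for an arbitrary function uniformly close to the expected risk, without the structure of smooth i.i.d. losses.

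Several of our tools are borrowed. Xia and Yuan (2026) use Gaussian fields to control sample reuse in zeroth-order lower bounds. We control it with an inequality that Vybíral (2020) proved for numerical integration. That algorithms cannot reach the extremes of a random landscape is a theme of spin glass theory (Huang and Sellke, 2022), and our conditioning argument is close to that of Benning and Döring (2026). Our algorithm is streaming SVRG (Frostig et al., 2015) with the geometric epochs of Lei and Jordan (2017). Its analysis uses replace-one stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016).

## 3 Methodology

### 3.1 Setting

The classical hard instance adds a random linear function to a quadratic. It is as hard for the empirical risk minimizer as for any algorithm. We need noise whose gradients are large, whose values are small, and which cannot be cancelled by querying one example at several points.

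Let $k(w,w')=e^{-\|w-w'\|^2/2}$. With independent standard normal coefficients $g_\gamma$, define

$$
G(z)=d^{-1/2}\,e^{-z\cdot z/2}\sum_{\gamma\in\mathbb N^d}g_\gamma\frac{z^\gamma}{\sqrt{\gamma!}},\qquad z\in\mathbb C^d, \tag{4}
$$

where $z\cdot z=\sum_j z_j^2$. Almost surely $G$ is entire. On $\mathbb R^d$ it is a stationary Gaussian field with covariance $k/d$. We write $G_1,G_2,\dots$ for independent copies, and $c$ for positive absolute constants.

We use two standard facts about Gaussian measures.

- *Adaptive conditioning.* Suppose linear functionals are observed in sequence, each chosen from the earlier observations. Then the conditional law is the same as if the realized functionals had been fixed in advance. This follows by induction on the number of observations.
- *Anderson's inequality.* The probability of a symmetric convex set under a centered Gaussian law does not increase when the mean is shifted or the covariance is enlarged.

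### 3.2 The Value of Revisiting

Vybíral (2020, Corollary 2) proved the following. If $A$ is a real positive semidefinite $T\times T$ matrix with unit diagonal, then

$$
\sum_{s,t}a_sa_tA_{st}^2\ge\frac1T\Big(\sum_ta_t\Big)^2\qquad\text{for all }a\in\mathbb R^T. \tag{5}
$$

**Lemma 2.** *Let $u\sim\mathcal N(0,r^2I/d)$ be independent of the fields, and let $Y_i(w)=G_i(w)-\mu\langle u,w\rangle$. Suppose $\hat w$ is computed from at most $T$ adaptive queries to values and gradients of the $Y_i$. If $T\le(\mu r)^{-2}$ and $d\ge4T$, then*

$$\mathbf P(\|\hat w-u\|\le r/2)\le e^{-cd}.$$

*Proof.* We may assume that there are exactly $T$ queries $(i_t,w_t)$. To compute the conditional law of $u$, we treat them as fixed. Choose orthonormal coordinates in which the first $d-T$ coordinates of every $w_t$ vanish.

Fix $j\le d-T$. Differentiating $k$ shows that $\partial_jG(w_s)$ is uncorrelated with $G(w_t)$, and with $\partial_lG(w_t)$ for $l\ne j$. Its covariance with $\partial_jG(w_t)$ is $k(w_s,w_t)/d$. Hence $u_1,\dots,u_{d-T}$ are conditionally independent, and the only observations relevant to $u_j$ are $\partial_jG_{i_t}(w_t)-\mu u_j$ for $t\le T$.

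The noise in these observations has covariance $A_{st}^2/d$, where

$$A_{st}=\mathbf 1\{i_s=i_t\}\,e^{-\|w_s-w_t\|^2/4}.$$

This matrix is positive semidefinite with unit diagonal. The conditional variance of $u_j$ is the error of its best linear predictor. By (5), it is at least

$$
\frac1d\min_{b\in\mathbb R}\Big[r^2(1+\mu b)^2+\frac{b^2}T\Big]=\frac{r^2}{d(1+T\mu^2r^2)}\ge\frac{r^2}{2d}.
$$

Anderson's inequality now bounds the probability in question by $\mathbf P(\chi^2_{d-T}\le d/2)\le e^{-cd}$. ∎

Outside the span of the queries, then, no pattern of revisits is more informative than $T$ fresh examples.

### 3.3 Reachable Points

A stationary Gaussian field is unbounded on $\mathbb R^d$, and so is its Hessian, so it is not yet an admissible loss. We will cut it off where it is large. The next lemma shows that an algorithm does not notice. Let $\psi=(G_1,\dots,G_M)$ and

$$
\Lambda(w)=\sup\{\|\psi(w+z)\|:\ z\in\mathbb C^d,\ \|z\|\le2\}.
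$$

**Lemma 3.** *There is an absolute constant $B$ with the following property. Fix $T$ and $M$, and let $d$ be sufficiently large. If a procedure chooses $w_1,\dots,w_T\in\mathbb R^d$ in sequence, observing $\psi(w_t)$ and $\nabla\psi(w_t)$ after each choice, then*

$$\mathbf P\big(\max_t\Lambda(w_t)>B\big)\le1/20.$$

The proof is in Appendix A.1. Because $B$ does not depend on $T$, on $M$, or on the size of the region explored, our lower bound loses no logarithmic factor.

## 4 Algorithms & Analysis

### 4.1 Lower Bound for Non-Convex Losses

**Theorem 4.** *There are absolute constants $c,C_0>0$ such that the following holds for $n\ge800$ and $\kappa\ge C_0\sqrt n$. Consider the problems in (SC) that also satisfy:*

1. *$\Delta(w)=\frac\mu2\|w-w^*\|^2$;*
2. *$\Delta(0)\le800\,\mathcal H(n)$;*
3. *$\mathbf E\sup_w|R_S-R|\le\mathcal H(n)\sqrt{n/m}$ for every sample size $m$.*

*An algorithm that reaches statistical accuracy on all of them makes at least $c\kappa\sqrt n$ expected queries on one of them.*

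*Proof.* **Construction.** We fix the parameters $r\ge4$, $\mu$ and $M$ below. Draw $\psi$ and $u\sim\mathcal N(0,r^2I/d)$ independently. These determine the instance. Let

$$
\mathcal A=\{w\in\mathbb R^d:\ \Lambda(w)\le B,\ \|w-u\|\ge r/2\}.
$$

The function $h=\min\{1,\operatorname{dist}(\cdot,\mathcal A)\}$ is bounded and 1-Lipschitz. The regularization of Lasry and Lions (1986) gives a 1-Lipschitz function $\tilde h$ with $|\tilde h-h|\le1/4$, whose gradient is Lipschitz with an absolute constant in every dimension. Compose $\tilde h$ with a fixed smooth step that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$.

The result is a function $\beta:\mathbb R^d\to[0,1]$ that equals 1 on $\mathcal A$ and vanishes at distance at least $3/4$ from $\mathcal A$. Its gradient is bounded and Lipschitz with absolute constants. On $\mathcal A$ it is maximal, so $\nabla\beta=0$ there.

An example is a uniformly random pair $x=(i,s)\in\{1,\dots,M\}\times\{\pm1\}$, with loss

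$$
f_x(w)=\frac\mu2\|w\|^2-\mu\langle u,w\rangle+s\,\beta(w)G_i(w). \tag{6}
$$

The sign averages out, so property 1 holds with $w^*=u$.

**Smoothness.** Let $\operatorname{dist}(w,\mathcal A)<1$. Then $\|\psi\|\le B$ on the complex unit ball around $w$. Cauchy's estimates give $\|\nabla G_i(w)\|\le B$ and $\|\nabla^2G_i(w)\|\le2B$. Hence every $\beta G_i$ is $L_0$-smooth for an absolute constant $L_0$, and $\|\beta\psi\|\le B$ everywhere. Set

$$
L=2L_0,\qquad\mu=\frac L\kappa,\qquad D=B\sqrt n,\qquad\mu r^2=\frac{400B}{\sqrt n}=400\,\mathcal H(n).
$$

For $C_0$ large enough we have $r\ge4$ and $\mu\le L_0$. Each $f_x$ is then $L$-smooth.

**Generalization.** For an $m$-sample $(i_j,s_j)_{j\le m}$ we have $R_S-R=\langle q,\beta\psi\rangle$. Here $q=\frac1m\sum_js_j\mathbf e_{i_j}\in\mathbb R^M$, and $\mathbf E\|q\|^2=1/m$. Thus $U=\sup|R_S-R|$ satisfies $\mathbf EU^2\le B^2/m$, which gives property 3.

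On the ball $\|w-u\|\le r/4$ we have $\beta=0$, so $Z_S=R_S-R$. Outside this ball, $\Delta\ge\mu r^2/32$. Therefore

$$
\sup_w\big[|Z_S|-\tfrac14\Delta\big]\le\Big(U-\frac{\mu r^2}{128}\Big)_+\le\frac{32\,U^2}{\mu r^2}.
$$

The expectation is at most $D/m$, which proves (2).

Call the instance *admissible* if $\|u\|\le2r$. In that case $\Delta(0)\le800\,\mathcal H(n)\le D$, and all requirements are met.

**Hardness.** Let

$$T_0=(\mu r)^{-2}=\frac{\kappa\sqrt n}{400BL},\qquad T=\lfloor T_0\rfloor,\qquad M=10T^2+1.$$

Number the examples in order of first use. Run the algorithm for at most $T$ queries against *ideal* losses, given by (6) with $\beta\equiv1$. For large $d$, each of the following events has probability at most $1/20$.

- The instance is not admissible.
- Two of the first $T$ examples have the same index $i$.
- These indices are distinct, and a query point or the output lies within $r/2$ of $u$. Indeed, given distinct indices and any signs, the fields $s_jG_{i_j}$ are independent copies of $G$. Lemma 2 applies to each of the at most $T+1$ points.
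- Some query point has $\Lambda(w_t)>B$. Indeed, given $u$ and the examples, the ideal answers are functions of $\psi(w_t)$ and $\nabla\psi(w_t)$, so Lemma 3 applies.

If none of these events occurs, all query points lie in $\mathcal A$. The true and ideal answers agree there, so the two runs coincide for the first $T$ queries.

Suppose the algorithm makes at most $T_0/4$ expected queries on every admissible instance. By Markov's inequality, it exceeds $T$ queries with probability at most $1/4$ on each of them. So with probability at least $1-\frac15-\frac14>\frac12$, the instance is admissible and $\|\hat w-u\|>r/2$. Some admissible instance therefore has

$$\mathbf E\Delta(\hat w)\ge\frac{\mu r^2}{16}=25\,\mathcal H(n).\qquad∎$$

Property 3 is the uniform convergence hypothesis of Daneshmand et al., at rate $m^{-1/2}$. By property 2, expression (1) is at most $2\mathcal H(n)$ on these instances whenever $n\ge40\kappa^{3/2}$. In the range $\kappa^{3/2}\ll n\ll\kappa^2$, no algorithm with $O(n)$ queries can therefore extend guarantee (1) to non-convex losses.

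### 4.2 A Matching Sample Schedule

For sample size $m$, use the step size $\eta=1/(18L\sqrt m)$. If the losses are convex, use $\eta=1/(544L)$ instead. In both cases let $\lambda=1/(\eta m)$.

> **Epoch$(a,m)$.** Draw a fresh $m$-sample $S$. Independently, draw a geometric variable $\tau\in\{1,2,\dots\}$ with mean $m$. Starting from $w_0=a$, with a fresh example $y_t$ at each step, iterate
> $$w_{t+1}=w_t-\eta\big(\nabla f_{y_t}(w_t)-\nabla f_{y_t}(a)+\nabla R_S(a)\big).$$
> Return $w_\tau$.
>
> **Schedule.** Start at $0$. For $m=1,2,4,\dots$, run $J=\lceil2+16\lambda/\mu\rceil$ epochs, each starting from the output of the previous one. The average $\hat w_m$ of their outputs starts the next stage.

As with dynaSAGA, the schedule needs neither $\mathcal H$ nor the final sample size. We first note that (2) controls the gradient noise. The proof is in Appendix A.2.

**Lemma 5.** *For every $w$, $\ \mathbf E\|\nabla f_x(w)-\nabla R(w)\|^2\le L\big(10\,\mathcal H(1)+4\Delta(w)\big)$.*

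Used in the standard analysis of SGD, this bound gives a cost of order $\kappa n$. To do better, we show that an epoch can be misled by $S$ only to the extent that it overfits $S$. Overfitting is limited by (2).

**Lemma 6.** *If $R$ is convex, the output $w$ of Epoch$(a,m)$ satisfies*

$$
3\,\mathbf E\Delta(w)\le\Delta(a)+4\lambda\big(\|a-w^*\|^2-\mathbf E\|w-w^*\|^2\big)+18\,\mathcal H(m).
$$

*Proof.* We start with two observations. For a sequence $A_t$ independent of $\tau$,

$$
\mathbf EA_{\tau-1}=\tfrac1m\mathbf EA_0+\big(1-\tfrac1m\big)\mathbf EA_\tau . \tag{7}
$$

For fixed $v,v'$ and a fresh example $y$,

$$
\mathbf E\big\|v-v'-\eta(\nabla f_y(v)-\nabla f_y(v'))\big\|^2\le\big(1+\tfrac1{2m}\big)\|v-v'\|^2. \tag{8}
$$

For the first step size, (8) follows from monotonicity of $\nabla R$ and $\eta^2L^2\le1/(2m)$. For convex losses, the gradient step is non-expansive.

By (8) with $v'=a$, Lemma 5 and Minkowski's inequality, $\mathbf E\|w_t-a\|^2=O(t^2(1+\frac1{2m})^t)$. This is summable against the law of $\tau$, so all expectations below are finite. Define

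$$
b=\nabla R_S(a)-\nabla R(a),\qquad\Gamma=-\mathbf E\langle b,w\rangle,
$$

$$
V(v)=\mathbf E_y\|\nabla f_y(v)-\nabla f_y(a)\|^2,\qquad\bar V=\mathbf EV(w).
$$

*Optimization.* Given $S$, the epoch is SGD on the convex function $\tilde R=R+\langle b,\cdot\rangle$, with variance at most $V(w_t)$. Write $g_t=\nabla\tilde R(w_t)$, and let $\mathbf E_t$ denote expectation over $y_t$. For any fixed $z$, smoothness and convexity give

$$
\mathbf E_t\tilde R(w_{t+1})\le\tilde R(w_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2V(w_t),
$$

$$
\tfrac1{2\eta}\big(\mathbf E_t\|w_{t+1}-z\|^2-\|w_t-z\|^2\big)\le\tilde R(z)-\tilde R(w_t)+\tfrac\eta2\|g_t\|^2+\tfrac\eta2V(w_t).
$$

Add these, take $t=\tau-1$, and apply (7). Since $V(a)=0$ and $\mathbf Eb=0$,

$$
\mathbf E\Delta(w)\le\Delta(z)+\tfrac\lambda2\big(\|a-z\|^2-\mathbf E\|w-z\|^2\big)+\Gamma+\eta\bar V. \tag{9}
$$

*Stability.* Replace the first example $x$ of $S$ by an independent copy $x'$, keeping all other randomness. Denote the resulting quantities by $w_t'$, $w'$ and $b'$. Put $\delta_t=w_t-w_t'$ and $\delta=\delta_\tau$.

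The point $w'$ is independent of $x$ and has the same law as $w$. By exchangeability,

$$
\mathbf E\langle\nabla f_x(a),\delta\rangle=-\Gamma,\qquad\mathbf E\langle b-b',\delta\rangle=-2\Gamma/m. \tag{10}
$$

The updates satisfy

$$\delta_{t+1}+\eta(b-b')=\delta_t-\eta\big(\nabla f_{y_t}(w_t)-\nabla f_{y_t}(w'_t)\big).$$

Square both sides, drop the term $\eta^2\|b-b'\|^2$, and use (8) and (7). This gives

$$
\mathbf E\|\delta\|^2+2\eta\,\mathbf E\langle b-b',\delta\rangle\le\big(1-\tfrac1{2m}\big)\mathbf E\|\delta\|^2 .
$$

By (10), $\mathbf E\|\delta\|^2\le8\eta\Gamma$. In particular, $\Gamma\ge0$.

*Overfitting.* We have $\mathbf EZ_S(w)=\mathbf E[f_x(w)-f_x(w')]$. Expand $f_x$ at $w'$, then add and subtract $\nabla f_x(a)$. By (10) and Cauchy–Schwarz,

$$
\mathbf EZ_S(w)\le-\Gamma+\sqrt{8\eta\Gamma\bar V}+4\eta L\Gamma\le-\tfrac12\Gamma+8\eta\bar V .
$$

On the other hand, (2) gives $-\mathbf EZ_S(w)\le\mathcal H(m)+\frac14\mathbf E\Delta(w)$. Hence

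$$\Gamma\le2\mathcal H(m)+\tfrac12\mathbf E\Delta(w)+16\eta\bar V,$$

and (9) becomes

$$
\tfrac12\mathbf E\Delta(w)\le\Delta(z)+\tfrac\lambda2\big(\|a-z\|^2-\mathbf E\|w-z\|^2\big)+2\mathcal H(m)+17\eta\bar V. \tag{11}
$$

*Variance.* We claim that

$$17\eta\bar V\le\tfrac18\big(\mathbf E\Delta(w)+\Delta(a)+2\mathcal H(m)\big).$$

For convex losses, co-coercivity gives $\bar V\le4L(\mathbf E\Delta(w)+\Delta(a))$, which suffices. For general losses, let $Q=\lambda\mathbf E\|w-a\|^2$. Smoothness gives $17\eta\bar V\le Q/18$. Then (11) with $z=a$ gives $\frac8{18}Q\le\Delta(a)+2\mathcal H(m)$, and the claim follows.

Inserting the claim into (11) with $z=w^*$ proves the lemma. ∎

**Theorem 7.** *Let $R$ be $\mu$-strongly convex, and let (2) hold for any function $\mathcal H$ with $\mathcal H(m)\le2\mathcal H(2m)$. For every power of two $n$,*

$$
\mathbf E\Delta(\hat w_n)\le18\,\mathcal H(n)+\frac{\Delta(0)}{4n^2}.
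$$

*The expected number of queries is $O(n+\kappa\sqrt n)$ in general, and $O(n+\kappa\log(2n))$ for convex losses.*

*Proof.* Let $a_0$ be the starting point of a stage, and let $a_1,\dots,a_J$ be its epoch outputs. Sum Lemma 6 over the epochs and use $\|a_0-w^*\|^2\le2\Delta(a_0)/\mu$:

$$
2\sum_{j=1}^J\mathbf E\Delta(a_j)\le(1+8\lambda/\mu)\,\mathbf E\Delta(a_0)+18J\,\mathcal H(m).
$$

By convexity of $R$ and the choice of $J$,

$$\mathbf E\Delta(\hat w_m)\le\tfrac14\mathbf E\Delta(a_0)+9\mathcal H(m).$$

Induction over the stages gives the error bound.

An epoch makes $3m$ queries in expectation, so a stage makes at most $9m+48/(\eta\mu)$. This is $O(m+\kappa\sqrt m)$ for the first step size and $O(m+\kappa)$ for the second. Summing over $m=1,2,4,\dots,n$ completes the proof. ∎

### 4.3 Non-Convex Expected Risks

On (SC), the overhead disappears once $n\gtrsim\kappa^2$. On (PL), it remains for every sample size.

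**Proposition 8.** *Let $n\ge4000$.*

1. *The cost of (C) is at least $cn$.*
2. *For $\kappa\ge64$, the cost of (PL) is at least $c\kappa n$. Moreover, in large dimension $d$, an algorithm that uses at most $c\kappa n$ distinct examples needs $e^{\Omega(d)}$ queries.*
3. *The cost of (PL) is $O(\kappa n+\kappa^{3/2}\sqrt n)$.*

The hard instance for part 2 is a nearly flat plateau with a slight tilt towards a well. The well is deep enough to show in the empirical risk of $n$ examples. To locate it, however, an algorithm must estimate the tilt. Appendix A.3 gives the proof.

*Proof of Theorem 1.* The upper bounds follow from Theorem 7, with $n$ rounded up to a power of two, and from Proposition 8. The three classes are nested, so the lower bound $cn$ holds for all of them. For (SC), Theorem 4 supplies the term $\kappa\sqrt n$ when $\kappa\ge C_0\sqrt n$. Otherwise this term is $O(n)$. For (PL), Proposition 8 supplies $\kappa n$ when $\kappa\ge64$. Otherwise this term is also $O(n)$. ∎

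## 5 Conclusion

Growing the sample remains an optimal strategy for non-convex losses, but the optimal cost changes. For large samples, the number of queries per example is of order $1$ with convex losses, $1+\kappa/\sqrt n$ with a strongly convex expected risk, and $\kappa$ under the PL inequality.

Our lower bounds use high dimension, and our upper bounds draw fresh examples freely. We leave open whether $O(\kappa\sqrt n)$ queries suffice on (SC) when $\kappa\le n\ll\kappa^2$ and only $n$ examples are available.

## A Appendix

### A.1 Proof of Lemma 3

Condition on the internal randomness of the procedure. We may assume that its points are distinct, since a repeated query reveals nothing new. We bound the conditional mean of $\psi$ and the fluctuation around it separately. All probability estimates are uniform over procedures.

**The kernel space.** Let $\mathcal K$ be the reproducing kernel Hilbert space of $k$. In any orthonormal coordinates, the functions $e^{-z\cdot z/2}z^\gamma/\sqrt{\gamma!}$ form an orthonormal basis of $\mathcal K$.

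For a subspace $V\subseteq\mathbb R^d$, choose coordinates adapted to $V$. Let $\mathcal K_V$ be the closed span of the basis functions whose monomials involve only coordinates in $V$. It contains $k(w,\cdot)$ for every $w\in V$. We need two facts.

(a) For orthonormal $h_1,h_2,\ldots\in\mathcal K_V$ and $z\in\mathbb C^d$, Bessel's inequality gives

$$
\sum_j|h_j(z)|^2\le|e^{-z\cdot z}|\,e^{\|P_Vz\|^2}=\exp\big(2\|\operatorname{Im}z\|^2-\|P_{V^\perp}z\|^2\big).
$$

(b) For a unit vector $h\in\mathcal K_V$, the map $v\mapsto(v\cdot z)h(z)$ is an isometry from $V^\perp$ into $\mathcal K$. This is immediate from the basis.

**Innovations.** Let $E_t$ be the span of the functions $k(w_s,z)$ and $z_jk(w_s,z)$, for $s\le t$ and $j\le d$. A function in $\mathcal K$ is orthogonal to $E_t$ exactly when it and its gradient vanish at $w_1,\dots,w_t$.

By adaptive conditioning, the conditional mean of $G_i$ after $t$ answers is $\sum_{s\le t}\zeta_{s,i}$. Given the first $t-1$ answers, $\zeta_{t,1},\dots,\zeta_{t,M}$ are independent $\mathcal N(0,I/d)$ vectors in $E_t\ominus E_{t-1}$. This space has dimension at most $d+1$.

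Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $k(w_1,\cdot),k(w_2,\cdot),\dots$. Then $\phi_t(w_s)=0$ for $s<t$. We define vectors $v_{t,i}\in\mathbb R^d$ recursively. Put

$$
V_t=\operatorname{span}\big(\{w_s:s\le t\}\cup\{v_{s,i}:s<t,\ i\le M\}\big).
$$

This space is determined before the $t$-th answer. For $v\perp V_t$, the function $(v\cdot z)\phi_t(z)$ lies in $E_t$. Both of its factors vanish at each $w_s$ with $s<t$, so it is orthogonal to $E_{t-1}$. By (b), we can decompose orthogonally

$$
\zeta_{t,i}(z)=(v_{t,i}\cdot z)\,\phi_t(z)+\zeta'_{t,i}(z).
$$

Given the past, the $v_{t,i}$ are independent with law $\mathcal N(0,P_{V_t^\perp}/d)$. Each $\zeta'_{t,i}$ is an $\mathcal N(0,I/d)$ vector in a space of dimension at most $1+\dim V_t\le1+T(M+1)$.

Let $W_t$ be the $M\times d$ matrix with rows $v_{t,i}$. As $d\to\infty$, with probability tending to one,

$$
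\max_t\|W_t\|_{\rm op}\le2,\qquad\sum_t\Big(\sum_i\|\zeta'_{t,i}\|_{\mathcal K}^2\Big)^{1/2}\le1. \tag{12}
$$

**The conditional mean.** Fix $z$ with $\|\operatorname{Im}z\|\le2$. Let $q_t$ be the squared norm of the projection of $z$ onto the row space of $W_t$, and put

$$Q_t=\sum_{s\ge t}q_s,\qquad p_t=\sum_{s\le t}|\phi_s(z)|^2.$$

The row spaces are mutually orthogonal, and those with $s\ge t$ lie in $V_t^\perp$. Also $\phi_1,\dots,\phi_t\in\mathcal K_{V_t}$. Hence (a) gives $p_t\le e^{8-Q_t}$. By Cauchy–Schwarz, omitting terms with $p_t=0$,

$$
\sum_t|\phi_t(z)|\sqrt{q_t}
\le\Big(\sum_t\frac{p_t-p_{t-1}}{\sqrt{p_t}}\Big)^{1/2}\Big(\sum_tq_t\sqrt{p_t}\Big)^{1/2}\le2e^4 .
$$

Indeed, the first sum on the right is at most $2\sqrt{p_T}\le2e^4$. The second is at most

$$e^4\sum_t(Q_t-Q_{t+1})e^{-Q_t/2}\le e^4\int_0^\infty e^{-q/2}\,dq=2e^4.$$

On the event (12) we have $\|W_tz\|\le2\sqrt{q_t}$. By (a) with $V=\mathbb R^d$, the terms $\zeta'$ contribute at most $e^4$. So, at every time, the conditional mean of $\psi$ has norm at most $5e^4$ on the whole set $\{\|\operatorname{Im}z\|\le2\}$.

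**The fluctuation.** The variable $\Lambda(0)$ is the supremum of the Gaussian process $\operatorname{Re}\langle y,\psi(z)\rangle$ over $\|y\|\le1$ in $\mathbb C^M$ and $\|z\|\le2$ in $\mathbb C^d$. For $d\ge M$, this index set has real dimension at most $4d$.

The $\ell^2$-valued map $z\mapsto(e^{-z\cdot z/2}z^\gamma/\sqrt{\gamma!})_\gamma$ is holomorphic and has norm $e^{\|\operatorname{Im}z\|^2}$. By Cauchy's estimate, it is Lipschitz on $\{\|z\|\le2\}$ with an absolute constant. The process thus has variance $O(1/d)$, and its canonical metric is at most $O(d^{-1/2})$ times the Euclidean one. Dudley's entropy bound and Gaussian concentration give an absolute constant $B_0$ with

$$\mathbf P(\Lambda(0)>B_0)\le e^{-cd}.$$

Given the first $t-1$ answers, $w_t$ is fixed. The difference between $\psi$ and its conditional mean is a centered Gaussian field whose covariance is dominated by that of $\psi$. By Anderson's inequality and stationarity, its norm exceeds $B_0$ somewhere on the complex ball of radius 2 around $w_t$ with probability at most $e^{-cd}$.

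A union bound over $t$, together with (12), proves the lemma with $B=B_0+5e^4$. ∎

### A.2 Proof of Lemma 5

Write $Z=Z_{\{x\}}$, $U=\sup[|Z|-\Delta/4]$ and $v=\nabla Z(w)$. Since $Z$ is $2L$-smooth,

$$Z(w+tv)-Z(w)\ge(t-Lt^2)\|v\|^2.$$

Since $\|\nabla R\|^2\le2L\Delta$, we have $\Delta(w+tv)\le2\Delta(w)+Lt^2\|v\|^2$. Therefore

$$Z(w+tv)-Z(w)\le2U+\tfrac34\Delta(w)+\tfrac14Lt^2\|v\|^2.$$

The choice $t=2/(5L)$ gives $\|v\|^2\le10LU+4L\Delta(w)$. Finally, $\mathbf EU\le\mathcal H(1)$. ∎

### A.3 Proof of Proposition 8

**Lemma 9.** *Let $u$ be uniform on the unit sphere. Given $u$, let $y_1,\dots,y_m$ be i.i.d. $\mathcal N(gu,\sigma^2I/d)$, where $m\le\sigma^2/(8g^2)$. If $Q$ points are computed from the $y_j$, the probability that one of them lies within $1/2$ of the ray $\{tu:t\ge1\}$ is at most $\sqrt Q\,e^{-d/8}$.*

*Proof.* Such a point makes an angle of at most $\pi/6$ with $u$. If the $y_j$ had mean zero, the points would be independent of $u$, and the spherical cap bound would give probability at most $Qe^{-3d/8}$. The likelihood ratio with respect to this null law has second moment $e^{mdg^2/\sigma^2}\le e^{d/8}$. Apply Cauchy–Schwarz. ∎

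For both lower bounds, take $u$ uniform on the unit sphere and $f_x(w)=R(w)-\langle x,w\rangle$ with $x\sim\mathcal N(0,\sigma^2I/d)$. Set $D=258\sigma^2=n/1000$, so that $20\mathcal H(n)=1/50$ and $D\ge4$.

Write $\rho=\|w-w^*\|$. If $\Delta\ge\rho^2/258$ everywhere, the supremum in (2) is at most $258\|\bar x\|^2$, where $\bar x$ is the sample mean. Then (2) holds.

**Part 1.** Let $R(w)=\frac12\|w\|^2-\langle u,w\rangle$ and $L=1$. This problem belongs to (C) for every $\kappa\ge1$. All answers about $x_j$ are functions of $u+x_j$.

Suppose an algorithm makes at most $\sigma^2/32$ expected queries. With probability at least $3/4$ it makes at most $\sigma^2/8$. By Lemma 9 with $g=1$ and $d$ large, its output then has $\rho>1/2$ with probability at least $1/2$ overall. Its expected excess risk is at least $1/16>1/50$.

**Part 2.** Let $g=8/\sqrt\kappa\le1$ and $w^*=(1+g)u$. Define

$$
h(w)=\tfrac12(\|w\|-1)_+^2-g\langle u,w\rangle,\qquad R(w)=h(w)-\big(\tfrac14-\rho^2\big)_+^2 .
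$$

The function $h$ is convex, 1-smooth and minimized at $w^*$. The second term of $R$ is also minimized at $w^*$. It is continuously differentiable, with Hessian eigenvalues in $[-2,1]$ almost everywhere. So $R$ is $L$-smooth with $L=2$.

*The PL inequality.* For $s=\|w\|$,

$$
h(w)-h(w^*)-\frac{g\rho^2}{2(1+g)}=\frac12(s-1)_+^2+\frac g2-\frac{gs^2}{2(1+g)}\ge0,
$$

because $s^2\le(1+1/g)(s-1)_+^2+(1+g)$. The gradient of the second term of $R$ is a non-negative multiple of $w-w^*$. By convexity of $h$,

$$\langle\nabla R(w),w-w^*\rangle\ge h(w)-h(w^*)\ge g\rho^2/4.$$

Smoothness gives $\Delta\le\rho^2$. Hence $\|\nabla R\|^2\ge g^2\Delta/16=2\mu\Delta$ with $\mu=2/\kappa$. Also $\Delta(0)\le4\le D$.

*Growth.* For $\rho\le1/2$ we have $\Delta\ge\rho^2/2-\rho^4\ge\rho^2/4$. For $\rho>1/2$,

$$\Delta\ge\tfrac1{16}+\tfrac12(s-1-g)_+^2\ge\tfrac1{16}+\tfrac12(\rho-4)_+^2\ge\frac{\rho^2}{258}.$$

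So the problem belongs to (PL).

*Hardness.* At points with $\rho>1/2$, all answers about $x_j$ are functions of $y_j=gu+x_j$. Until the algorithm first enters the well, it can therefore be simulated from the $y_j$.

Suppose it uses at most $m_0=\sigma^2/(8g^2)$ examples and produces at most $e^{d/4}/16$ points, including its output. By Lemma 9, it enters the well with probability at most $1/4$. Outside the well, $\Delta\ge1/16$. Since $m_0$ is a constant multiple of $\kappa n$, this proves the exponential bound.

If the algorithm makes at most $m_0/4$ expected queries, it exceeds $m_0$ queries with probability at most $1/4$. For large $d$, its expected excess risk is then at least $1/32>1/50$.

**Part 3.** We use PAGE (Li et al., 2021), restarted with growing batches as in Fatkhullin et al. (2022). We include the analysis because our variance bound depends on $\Delta$. At stage $m$, set

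$$b=\lceil20\kappa m\rceil,\qquad\eta=\min\Big\{\frac1{2L\sqrt b},\frac1{2\mu b}\Big\},\qquad\theta=\eta\mu.$$

Iterate $w_{t+1}=w_t-\eta v_t$, where $v_0$ is the gradient of a fresh $b$-sample at $w_0$. With probability $1/b$, let $v_{t+1}$ be the gradient of a fresh $b$-sample at $w_{t+1}$. Otherwise, for a fresh example $y$, let

$$v_{t+1}=v_t+\nabla f_y(w_{t+1})-\nabla f_y(w_t).$$

Write $\Delta_t=\mathbf E\Delta(w_t)$ and $\epsilon_t=\mathbf E\|v_t-\nabla R(w_t)\|^2$. Smoothness, the PL inequality and Lemma 5 give

$$
\Delta_{t+1}\le(1-\theta)\Delta_t-\tfrac\eta4\mathbf E\|v_t\|^2+\tfrac\eta2\epsilon_t,
$$

$$
\epsilon_{t+1}\le\big(1-\tfrac1b\big)\epsilon_t+\eta^2L^2\,\mathbf E\|v_t\|^2+\tfrac L{b^2}(10D+4\Delta_{t+1}).
$$

We have $\eta^2L^2b\le1/4$, $\theta\le1/(2b)$ and $\eta L/b\le\theta/(20m)$. So $\Phi_t=\Delta_t+\eta b\,\epsilon_t$ satisfies

$$
(1-\theta/5)\,\Phi_{t+1}\le(1-\theta)\Phi_t+\theta\,\mathcal H(m)/2 .
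$$

It follows that $\Phi_t\le e^{-4\theta t/5}\Phi_0+\frac58\mathcal H(m)$. Since $\eta L\le1/(40m)$, Lemma 5 also gives $\Phi_0\le1.1\,\Delta_0+\mathcal H(m)/4$.

After $\lceil2/\theta\rceil$ steps, the expected excess risk is therefore at most $\Delta_0/4+\mathcal H(m)$. The stage makes $O(b+\kappa\sqrt b)$ expected queries. Run the stages $m=1,2,4,\dots$ until $m\ge n$. The final expected excess risk is at most $3\mathcal H(n)$, and the total expected number of queries is $O(\kappa n+\kappa^{3/2}\sqrt n)$. ∎
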